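\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[bookmarksnumbered=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{CLT outside sparse resonances for random products of finitely many singular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider i.i.d.\ products drawn from a finite set of real $d\times d$ matrices which may be singular. We assume that no product vanishes, and that either some product has rank one or the set is strongly irreducible. The Lyapunov exponent can then be $-\infty$ and the classical central limit theorem (CLT) can fail. We prove that, apart from an explicit degenerate case, the logarithm of the norm is nevertheless close to Gaussian outside a sparse set of times. Up to time $x$, every exception lies within a factor $(\log x)^{O(1)}$ of time $1$ or of one of at most $\tau$ resonant times, where $\tau$ is the transcendence degree of the field generated by the entries. Hence a CLT holds along a set of logarithmic density one, and no non-Gaussian stable law is a limit of the full sequence. If the entries are algebraic, the classical CLT holds. Examples show that $\tau$ resonances, each of polylogarithmic width, can occur.
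\end{abstract}

\noindent\textbf{Keywords:} products of random matrices; singular matrices; central limit theorem; transcendence degree; $m$-dependent sequences.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 37H15, 60B20, 60F05; Secondary 11J81, 60G10.

\section{Introduction}

\subsection{Random singular matrices and Hill's equation}

In this paper we study the products $S_n=Y_n\cdots Y_2\,Y_1$ of an i.i.d.\ sequence of real $d\times d$ matrices which take finitely many values, some of which may be singular. One source of such products is the random Hill's equation of Adams, Bloch, and Lagarias \cite{ABL}. There the transfer matrix of a strongly forced cycle is approximated by a multiple of the rank one matrix
\begin{equation}\label{eq:hill}
\left[\begin{array}{cc}1&z\\ \frac1z&1\end{array}\right],\qquad z\neq0,
\end{equation}
while the transfer matrix of an unforced oscillatory cycle is conjugate to a rotation. A model with intermittent forcing therefore mixes singular and invertible matrices.

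The difficulty caused by such a mixture is easy to see. Let $Y$ be the matrix \eqref{eq:hill} with $z=1$ and let $R_\theta$ be the rotation by $\theta$. Then
\begin{equation}\label{eq:cos}
YR_\theta^k\,Y=2\cos(k\theta)\,Y.
\end{equation}
If $\theta/\pi$ is irrational, this never vanishes. However, for suitable $\theta$ it tends to zero as fast as we like along a subsequence. So two bounded matrices can give $\log\|S_n\|$ extremely heavy-tailed increments.

\subsection{Lyapunov exponent for singular matrices}

By the theorem of Furstenberg and Kesten \cite{FK}, the limit
\[
\lambda=\lim_{n\to\infty}\frac1n\,\E\big[\log\|S_n\|\big]\in[-\infty,\infty)
\]
exists and is also the almost sure limit of $\frac1n\log\|S_n\|$. Formulas for $\lambda$ when all factors have the form \eqref{eq:hill} appear in \cite{ABL,MP}. Mixtures of singular and invertible $2\times2$ matrices were studied by Duarte, Dur\~aes, Graxinha, and Klein \cite{DDGK1}. For matrices with nonnegative determinant, they showed that $\lambda$ is finite for Lebesgue almost every mixture, although every mixture without a dominated splitting is a limit of mixtures with $\lambda=-\infty$.

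\subsection{CLT for singular matrices}

For invertible matrices, the convergence
\begin{equation}\label{eq:clt}
\frac{1}{\sqrt n}\big(\log\|S_n\|-n\lambda\big)\stackrel{\mathcal L}{\to}N(0,\sigma^2)
\end{equation}
holds under strong irreducibility and a moment condition on $Y_1$ and $Y_1^{-1}$; see Le Page \cite{LP} and Benoist--Quint \cite{BQ}. The moment condition is automatic when the support is finite. When the factors have heavy tails, non-Gaussian stable limits occur; see Hennion--Herv\'e \cite{HH} and P\'eneau \cite{Pe2}.

Mariano and Panzo \cite{MP} proved \eqref{eq:clt} for the matrices \eqref{eq:hill} by writing $\log\|S_n\|$ as a sum of $1$-dependent variables plus a boundary term. They also determined when $\sigma^2=0$. Benson, Gould, Mariano, Newcombe, and Vaidman \cite{BGMNV} extended this CLT to general $2\times2$ matrices of rank one. Both papers assume that the increments have a second moment. For finite mixtures of singular and invertible $2\times2$ matrices, a parameter elimination argument was used in \cite{DDGK2} to prove \eqref{eq:clt} for Lebesgue almost every mixture.

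These results set aside the near cancellations in \eqref{eq:cos}, either by hypothesis or by discarding parameters. We ask what remains true for \emph{every} value of the entries, in any dimension. Since the increments can have infinite mean, one might expect the whole range of stable laws. We show that this is not so under hypothesis (H) below. The large increments cluster around a few widely separated scales, whose number is bounded by the transcendence degree of the entries. Gaussian approximation can break down only near a time at which one of these scales first becomes visible.

Section \ref{sec:main} contains the main theorems. In Section \ref{sec:prelim} we approximate $\log\|S_n\|$ by an $m$-dependent sum, following the point of view of \cite{MP}, and study the range and variance of its terms. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:examples} returns to Hill's equation.

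\section{Main results}\label{sec:main}

Let $\{A_a\}$ be a family of real $d\times d$ matrices indexed by a finite alphabet. Draw i.i.d.\ letters indexed by $j\in\Z$, each letter having positive probability, and let $Y_j$ be the matrix of the $j$th letter. For a word $w=w_1\cdots w_n$ of length $|w|=n$, put $A_w=A_{w_n}\cdots A_{w_1}$. Let $\Gamma$ be the set of all $A_w$, including the identity. We use the Hilbert--Schmidt norm, and write $\varrho$ for the spectral radius and $\Phi$ for the standard normal distribution function.

The family is \emph{strongly irreducible} if no finite union of nonzero proper subspaces of $\R^d$ is mapped into itself by every $A_a$. Our standing hypothesis is
\begin{itemize}
\item[(H)] $0\notin\Gamma$, and either $\Gamma$ contains a matrix of rank one or the family is strongly irreducible.
\end{itemize}
In particular, (H) covers every family of $2\times 2$ matrices which has a singular member and no zero product.

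Let $r$ be the least rank in $\Gamma$, and call a nonempty word $w$ \emph{minimal} if $A_w$ has rank $r$. The family is \emph{degenerate} if $\varrho(A_w)^{1/|w|}$ has the same value for all minimal words. Let $\tau$ be the transcendence degree over $\Q$ of the field generated by the entries of the $A_a$. It is at most the number of entries. We measure the distance to the Gaussian laws by
\[
\Delta_n=\inf_{a\in\R,\,b>0}\ \sup_{t\in\R}\Big|\Pp\big(\log\|S_n\|\le a+bt\big)-\Phi(t)\Big|.
\]

We obtain three results for families satisfying (H).
\begin{enumerate}
\item Theorem \ref{thm:main} shows that, in the nondegenerate case, $\Delta_n$ is small away from at most $\tau$ resonant times. It has no moment or Diophantine hypothesis.
\item Theorem \ref{thm:classical} gives the classical CLT, with a variance formula and an exact nondegeneracy condition, for algebraic entries and for almost every family with prescribed ranks.
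\item Theorem \ref{thm:sharp} shows that neither the number of resonances nor their polylogarithmic width is an artifact of the proof.
\end{enumerate}

\begin{thm}\label{thm:main}
Assume \emph{(H)}. If the family is degenerate, then $\lambda$ is finite and the sequence $\log\|S_n\|-n\lambda$ is tight. Otherwise there is a constant $C$ with the following property. For every $x\geq3$ there exist
\[
1=N_0\le N_1\le\dots\le N_\tau\le N_{\tau+1}=\infty
\]
such that for all $n\le x$,
\begin{equation}\label{eq:main}
\Delta_n\le C(\log x)^{\tau+5}\sqrt{\frac{N_i}{n}}+\frac{n}{N_{i+1}}\qquad\text{when }N_i\le n<N_{i+1}.
\end{equation}
\end{thm}

We call the finite numbers among $N_1,\dots,N_\tau$ the \emph{resonant times}.

\begin{cor}\label{cor:density}
Assume \emph{(H)} and that the family is nondegenerate.
\begin{enumerate}[label=\emph{\roman*.}]
\item $\sum_{n\le x}\Delta_n/n=O(\log\log x)$ as $x\to\infty$.
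\item There are $a_n\in\R$ and $b_n>0$ such that $(\log\|S_n\|-a_n)/b_n\stackrel{\mathcal L}{\to}N(0,1)$ along a set of $n$ of logarithmic density one.
\item If, for some centering and scaling, $\log\|S_n\|$ has a nonconstant limit in law along a set of positive upper logarithmic density, then that limit is Gaussian.
\end{enumerate}
\end{cor}

\begin{rem}
These conclusions hold even when $\lambda=-\infty$, as happens in Example \ref{ex:intermittent}. The constants $a_n$ and $b_n$ come from truncated increments and need not be $n\lambda$ and $\sigma\sqrt n$. We do not claim that the exponent $\tau+5$ is optimal.
\end{rem}

\begin{rem}
Hypothesis (H) cannot simply be omitted. If $0\in\Gamma$, then almost surely $S_n=0$ for large $n$. For $\mathrm{diag}(2,\frac12)$ and its inverse, taken with equal probabilities, the limit law is that of the absolute value of a Gaussian.
\end{rem}

Call the family \emph{Diophantine} if $\log\|A_w\|\ge-C|w|^C$ for some $C$ and all nonempty words $w$. Let $\overline\Gamma$ be the closure of $\R\Gamma$, let $p$ be the least rank of a nonzero element of $\overline\Gamma$, and put
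\[
f(g)=\frac1p\log\|{\wedge^p}g\|,\qquad X_j^{(k)}=f(Y_{j-1}\cdots Y_{j-k})-f(Y_jY_{j-1}\cdots Y_{j-k}),\quad k\geq 0.
\]
When $\Gamma$ contains a matrix of rank one, $f(g)$ is just $\log\|g\|$.

\begin{thm}\label{thm:classical}
Assume \emph{(H)} and that the family is Diophantine. Then $X_j=\lim_kX_j^{(k)}$ exists in $L^2$, and \eqref{eq:clt} holds with
\[
\lambda=-\E[X_0],\qquad\sigma^2=\Var X_0+2\sum_{j\geq1}\Cov(X_0,X_j).
\]
We have $\sigma^2=0$ if and only if the family is degenerate. If $\sigma^2>0$, the Kolmogorov distance in \eqref{eq:clt} is at most $(\log n)^{O(1)}/\sqrt n$.

A family satisfying \emph{(H)} is Diophantine whenever its entries are algebraic. For prescribed $1\le r_a\le d$, the family $A_a=U_aV_a$ is Diophantine for Lebesgue almost every choice of $U_a\in\R^{d\times r_a}$ and $V_a\in\R^{r_a\times d}$.
\end{thm}

\begin{rem}
For i.i.d.\ products, this extends the CLT of \cite{DDGK2} to all dimensions and provides explicit parameters at which it holds. For finite support, it also gives a spectral criterion for $\sigma^2=0$ which generalizes that of \cite{MP}; see Example \ref{ex:binary} and the discussion in \cite{BGMNV}. Semigroups with constant spectral radius are studied in \cite{PV}.
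\end{rem}

\begin{thm}\label{thm:sharp}
For every $\tau\geq1$ there are $c>0$ and a nondegenerate family satisfying \emph{(H)}, with equally likely letters and transcendence degree $\tau$, such that for arbitrarily large $x$,
\[
\Delta_n\geq c\quad\text{for all integers }n\in\bigcup_{i=1}^\tau\left[x^{4^{-i}},\ x^{4^{-i}}(\log x)^{1/5}\right].
\]
Thus Theorem \ref{thm:main} fails with $\tau-1$ resonant times, and the order $\log\log x$ in Corollary \ref{cor:density} is optimal.
\end{thm}

\section{Preliminary results}\label{sec:prelim}

We assume (H) throughout this section. The positive constants $c$ and $C$ depend only on the family and the probabilities, and may change from line to line. After multiplying all $A_a$ by one positive rational number, we may assume $\|A_a\|\le1$. By compactness and the definition of $p$,
\begin{equation}\label{eq:wedge}
c\|g\|^p\le\|{\wedge^p}g\|\le\|g\|^p\qquad\text{for }g\in\overline\Gamma.
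\end{equation}
Hence for $g,h\in\Gamma$ and nonempty $w$,
\begin{equation}\label{eq:f}
\big|f(g)-\log\|g\|\big|\le C,\qquad f(gh)\le f(g)+f(h),\qquad f(A_w)\le0.
\end{equation}
In particular $X_j^{(k)}\ge0$. We abbreviate $\wedge^pg$ to $\widehat g$.

\subsection{On \texorpdfstring{$m$}{m}-dependent sequences}

For fixed $\ell$, the sequence $\{X_j^{(\ell)}\}_j$ is a block factor of the letters, and subfamilies whose indices are more than $\ell$ apart are independent. We will let $\ell$ grow with $n$, so we need a quantitative CLT for such $\ell$-dependent sequences.

\begin{prop}\label{prop:CS}
\emph{Chen--Shao \cite[Theorem 2.6]{CS}}\\
Let $\zeta_1,\dots,\zeta_n$ be centered and $\ell$-dependent, with $b^2=\Var\sum_j\zeta_j>0$. Then
\[
\sup_t\Big|\Pp\Big(\sum_j\zeta_j\le bt\Big)-\Phi(t)\Big|\le75\,(10\ell+1)^2\,b^{-3}\sum_j\E|\zeta_j|^3.
\]
\end{prop}

\subsection{Products of minimal rank}

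Fix a minimal word and factor its matrix as $UV$ with $U\in\R^{d\times r}$ and $V\in\R^{r\times d}$. For $g\in\Gamma$ the matrix $UVgUV$ has rank $r$. So $VgU$ is invertible, $gU$ is injective, and $Vg$ is surjective. The set $\G=V\Gamma U$ is a subsemigroup of $\mathrm{GL}(r,\R)$. Let $\overline\G$ be the closure of $\R\G$.

\begin{lem}\label{lem:core}
For $z\neq0$, neither $\G z$ nor $\G^Tz$ lies in a finite union of proper subspaces of $\R^r$. The least rank of a nonzero element of $\overline\G$ is $p$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:core}]
This is clear if $r=1$, so assume strong irreducibility. By the Noetherian property, any intersection of finite unions of proper subspaces is again such a union.

Suppose $\G z$ lies in such a union $\mathcal U$. Then $\bigcap_{g\in\Gamma}(Vg)^{-1}\mathcal U$ is $\Gamma$-invariant and contains $Uz\ne0$, a contradiction. Suppose instead that $\G^Tz\subset\mathcal U$. Then $\bigcap_{\gamma\in\G}(\gamma^T)^{-1}\mathcal U$ contains $z$ and is invariant under the invertible matrices of $\G^T$, which therefore permute its subspaces of largest dimension. So $\G$ permutes their orthogonal complements, contradicting the first case.

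Since $U\overline\G V\subset\overline\Gamma$, nonzero elements of $\overline\G$ have rank at least $p$. If $\pi\in\overline\Gamma$ has rank $p$, irreducibility gives $g,h\in\Gamma$ with $Vg\pi hU\neq0$. This matrix lies in $\overline\G$ and has rank at most $p$.
\end{proof}

The next lemma constructs a Schottky set, in the spirit of Abels, Margulis, and Soifer \cite{AMS}.

\begin{lem}\label{lem:schottky}
Let $\eta>0$. There are $\varepsilon\in(0,1)$, words $w^1,\dots,w^J$ of a common length with $A_{w^a}=U\gamma_aV$, and unit vectors $u_a,v_a\in\wedge^p\R^r$ with the following properties. A scalar multiple $\tilde\gamma_a$ of $\widehat{\gamma_a}$ satisfies $\|\tilde\gamma_a-u_av_a^T\|\le\varepsilon^2/16$. If $g\in\Gamma$ is fixed and $a,b$ are independent and uniform on $\{1,\dots,J\}$, then each of the inequalities
\begin{equation}\label{eq:align}
\|\widehat{gU}u_a\|\ge\varepsilon\|\widehat{gU}\|,\qquad
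\|v_b^T\widehat{Vg}\|\ge\varepsilon\|\widehat{Vg}\|,\qquad
|v_b^T\widehat{VgU}u_a|\ge\varepsilon\|\widehat{VgU}\|
\end{equation}
fails with probability at most $\eta$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:schottky}]
Take $J\geq2r/\eta$, a matrix $\pi\in\overline\G$ of rank $p$, and nonzero vectors $z\in\operatorname{Im}\pi$ and $y\in\operatorname{Im}\pi^T$. By Lemma \ref{lem:core} we can choose $g_1,\dots,g_J$ and then $h_1,\dots,h_J$ in $\G$, one at a time, so that
\begin{itemize}
\item any $r$ or fewer of the vectors $g_az$ are linearly independent,
\item the same holds for the vectors $h_a^Ty$,
\item $y^Th_ag_bz\ne0$ for all $a,b$.
\end{itemize}
Put $\pi_a=g_a\pi h_a$. Each $\pi_a\pi_b$ is a nonzero element of $\overline\G$, so it has rank $p$, and $\pi_a$ is injective on $\operatorname{Im}\pi_b$. Therefore the cyclic product
\[
\Pi_a=\pi_a\cdots\pi_J\,\pi_1\cdots\pi_{a-1}
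\]
has rank $p$. Its image contains $g_az$, and the image of its transpose contains $h_{a-1}^Ty$, with indices taken modulo $J$. Write $\widehat{\Pi_a}=\|\widehat{\Pi_a}\|\,u_av_a^T$.

Let $W\neq0$ have size $d\times r$, $r\times d$, or $r\times r$, as appropriate. Then $W\Pi_a=0$ for fewer than $r$ values of $a$, and $\Pi_bW=0$ for fewer than $r$ values of $b$. Consequently $\Pi_bW\Pi_a=0$ for at most $2rJ$ pairs. By compactness there is $\varepsilon_0>0$ such that these counts remain valid when ``equals $0$'' is replaced by ``has norm less than $\varepsilon_0\|W\|$''.

Now take $W=gU$, $Vg$, and $VgU$, respectively. Then $W\Pi_aV$, $U\Pi_bW$, and $U\Pi_bW\Pi_aV$ belong to $\overline\Gamma$. Multiplication by $U$ on the left or by $V$ on the right changes nonzero singular values by bounded factors. So by \eqref{eq:wedge}, the bound $\|W\Pi_a\|\ge\varepsilon_0\|W\|$ implies $\|\widehat W\widehat{\Pi_a}\|\ge c\varepsilon_0^p\|\widehat W\|$, and likewise in the other two cases. This gives \eqref{eq:align} for some $\varepsilon$.

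Finally, define $\gamma_a$ by replacing every $\pi$ in $\Pi_a$ with one element of $\G$, a multiple of which is sufficiently close to $\pi$. The $\gamma_a$ are products of the same elements of $\G$ in different orders, so the matrices $U\gamma_aV$ are given by words of the same length.
\end{proof}

\subsection{Approximate product form}

The exact product formula of \cite{MP} is replaced here by the statement that a long random block decouples the matrices on its two sides. Put
\[
\chi(A,Z,B)=f(AZB)-f(AZ)-f(ZB)+f(Z).
\]

\begin{lem}\label{lem:memory}
There is a sequence $\delta_k=Ce^{-ck}$ such that for all $A,B\in\Gamma$ and $k\geq0$,
\[
\Pp\big(|\chi(A,S_k,B)|>\delta_k\big)\le\delta_k.
\]
\end{lem}

The proof is a counting version of Gou\"ezel's pivoting method \cite{Go}, followed by an avalanche argument as in \cite{GS}. P\'eneau \cite{Pe1} adapted pivoting to possibly singular matrices and proved closely related contraction estimates in the strongly irreducible and proximal case.

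\begin{proof}[Proof of Lemma \ref{lem:memory}]
Apply Lemma \ref{lem:schottky} with $5(2\eta)^{1/4}\le\frac12$. Cut the $k$ letters into blocks of length $|w^1|$ and a remainder. The law of a block dominates a positive multiple of the law of $w^a$ with $a$ uniform. So we may mark the blocks independently with a fixed positive probability, in such a way that a marked block is $w^a$ with $a$ uniform. Outside an event of probability $Ce^{-ck}$ there are $N\ge ck$ marks. Condition on their positions and on all unmarked letters. Then
\[
S_k=g_NU\gamma_{a_N}Vg_{N-1}\cdots g_1U\gamma_{a_1}Vg_0,
\]
where the $g_i\in\Gamma$ are fixed and the $a_i$ are independent and uniform.

\medskip\noindent\textbf{Step 1: extracting an aligned chain}

Call a pair $i<j$ in $\{0,\dots,N+1\}$ \emph{bad} in the following cases.
\begin{itemize}
\item $1\le i<j\le N$, and the third inequality of \eqref{eq:align} fails for $(a,b)=(a_i,a_j)$, where $VgU$ is the product strictly between $\gamma_{a_j}$ and $\gamma_{a_i}$.
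\item $i=0$ and $j\le N$, and the second inequality with $b=a_j$ fails for $g$ or for $gB$, where $Vg$ is the product to the right of $\gamma_{a_j}$.
\item $i\geq1$ and $j=N+1$, and the first inequality with $a=a_i$ fails for $g$ or for $Ag$, where $gU$ is the product to the left of $\gamma_{a_i}$.
\end{itemize}
This event depends only on the $a_s$ with $i\le s\le j$. Given those with $i<s<j$, it has probability at most $2\eta$.

Start with the list $0,1,\dots,N+1$. As long as two neighbors in the list form a bad pair, choose such a pair and erase those of its members which lie in $\{1,\dots,N\}$. The event used at each step depends only on variables erased at that step or earlier. Hence, for any prescribed sequence of $e$ erasure steps, the probability that all its pairs are bad is at most $(2\eta)^e$.

That probability depends only on the set of pairs used. The pairs inside $\{1,\dots,N\}$ are nested like parentheses. So the set is determined by recording whether each index is kept, or is paired with $0$, with $N+1$, with a smaller interior index, or with a larger interior index. There are thus at most $5^N$ sets. Erasing more than $N/2$ indices takes at least $N/4$ steps, so it has probability at most $5^N(2\eta)^{N/4}\le2^{-N}$.

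\medskip\noindent\textbf{Step 2: an aligned chain is almost of rank one}

Suppose $t\ge N/2$ indices survive, and relabel their data as $\tilde\gamma_s,u_s,v_s$ for $1\le s\le t$. Up to a common scalar, the $p$th exterior powers of the four matrices in $\chi(A,S_k,B)$ are $FZG$, with two choices of $F$, two choices of $G$, and
\[
Z=\tilde\gamma_tW_{t-1}\cdots W_1\tilde\gamma_1,\qquad\|W_s\|=1.
\]
No neighboring pair is bad, so
\[
|v_{s+1}^TW_su_s|\ge\varepsilon,\qquad\|Fu_t\|\ge\varepsilon\|F\|,\qquad\|v_1^TG\|\ge\varepsilon\|G\|.
\]
Put $G_1=G$, $G_{s+1}=W_s\tilde\gamma_sG_s$, and $\beta_s=\|v_s^TG_s\|$. If $\beta_s\geq\frac\varepsilon2\|G_s\|$, then $\tilde\gamma_sG_s$ is within $\frac\varepsilon8\beta_s$ of $u_sv_s^TG_s$. This gives $\|G_{s+1}\|\le\frac98\beta_s$ and $\beta_{s+1}\ge\frac78\varepsilon\beta_s$, so the condition passes from $s$ to $s+1$. Treating $F$ in the same way, we obtain
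\begin{equation}\label{eq:lower}
\|FZG\|\ge(\varepsilon/2)^{t+1}\|F\|\,\|G\|.
\end{equation}

Let $\kappa_1\geq\kappa_2$ be the top two singular values of $Z$, with $\kappa_2=0$ if $Z$ is a scalar. Then $\kappa_1\ge(\varepsilon/2)^{t+1}$ by \eqref{eq:lower}. Since the product of the top two singular values is submultiplicative, $\kappa_1\kappa_2\le(\varepsilon^2/8)^t$. Replacing $Z$ by its best rank one approximation therefore changes each $\|FZG\|$ by a relative error of at most
\[
\kappa_2(2/\varepsilon)^{t+1}\le4\varepsilon^{-2}\,2^{-t}.
\]
For a matrix $yz^T$ of rank one we have $\|Fyz^TG\|=\|Fy\|\,\|z^TG\|$, and the four terms of $\chi$ cancel. Thus $|\chi(A,S_k,B)|\le C2^{-t}$ for large $k$. Small $k$ are covered by increasing $C$.
\end{proof}

For $\ell\ge k$, the difference $X_j^{(k)}-X_j^{(\ell)}$ equals $\chi(Y_j,\,Y_{j-1}\cdots Y_{j-k},\,Y_{j-k-1}\cdots Y_{j-\ell})$. Hence
\begin{equation}\label{eq:local}
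\Pp\Big(\big|X_j^{(\ell)}-X_j^{(k)}\big|>\delta_k\ \Big|\ Y_i,\ i<j-k\Big)\le\delta_k.
\end{equation}
Each $X_0^{(k)}$ takes finitely many values, so \eqref{eq:local} shows that the family $\{X_0^{(\ell)}\}_{\ell\geq0}$ is tight. With $B=Y_0\cdots Y_{1-\ell}$, we also have the telescoping identity
\begin{equation}\label{eq:telescope}
\Lambda_n:=f(B)-f(S_nB)=\sum_{j=1}^nX_j^{(\ell+j-1)}.
\end{equation}

\begin{lem}\label{lem:block}
Let $n\geq\ell\geq1$ and $n\delta_\ell\le1$. Outside an event of probability at most $2n\delta_\ell$,
\[
\Big|\log\|S_n\|+\sum_{j=1}^nX_j^{(\ell)}\Big|\le C+\sum_{j=1}^\ell X_j^{(\ell)}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Put $\chi=\chi(Y_n\cdots Y_{\ell+1},S_\ell,B)$. By \eqref{eq:f},
\[
0\le f(S_n)+\Lambda_n=f(S_\ell)+\Lambda_\ell-\chi\le\Lambda_\ell-\chi.
\]
By Lemma \ref{lem:memory} and \eqref{eq:local}, outside an event of probability $(n+1)\delta_\ell$ we have $|\chi|\le\delta_\ell$, and each term of \eqref{eq:telescope} is within $\delta_\ell$ of $X_j^{(\ell)}$.
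\end{proof}

\subsection{Gaps in the range of the increments}

The following lemma is the reason that resonances are rare. It is a quantitative analogue of Abhyankar's inequality \cite{Ab}, which bounds the rational rank of a valuation in terms of the transcendence degree. The proof uses the pigeonhole construction of an auxiliary polynomial, familiar from Siegel's lemma.

\begin{lem}\label{lem:gaps}
There is $C\geq1$ such that the following holds for all $\ell\geq1$, with $L=C\ell^{\tau+1}$. There are $t\le\tau$ and numbers $T_0=1,T_1,\dots,T_t$ with $T_{i+1}>LT_i$ such that every value of $X_0^{(\ell)}$ lies in
\[
[0,L]\cup[T_1,LT_1]\cup\dots\cup[T_t,LT_t].
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:gaps}]
Let $\theta$ be the vector of all entries of the $A_a$. Say that an integer polynomial has \emph{size at most} $D$ if its degree is at most $D$ and the absolute values of its coefficients sum to at most $e^D$.

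We first show that, for integers $D\geq 1$, the polynomials of size at most $D$ take at most $\exp(CD^{\tau+1})$ values at $\theta$. The field $\Q(\theta)$ is a finite extension of a purely transcendental field $\Q(y_1,\dots,y_\tau)$. Fix a basis of this extension which contains $1$. Choose $0\ne q\in\Z[y]$ so that multiplication by each $q\theta_j$ has a matrix with entries in $\Z[y]$. If $P$ has size at most $D$, then the coordinates of $q^DP(\theta)$ are integer polynomials in $y$ of size at most $CD$. There are at most $(2e^{CD}+1)^{(CD+1)^\tau}$ such polynomials, and the count follows.

Now let $x_0,\dots,x_\tau$ be any values of $X_0^{(\ell)}$. Then
\[
z_i:=e^{2px_i}=P_i(\theta)/Q_i(\theta),
\]
where $P_i$ and $Q_i$ have size at most $C\ell$ and are positive at $\theta$. For an integer $H\geq2$, consider the polynomials
\[
\sum_{\alpha\in\{0,\dots,H-1\}^{\tau+1}}c_\alpha\prod_{i=0}^\tau P_i^{\alpha_i}Q_i^{H-\alpha_i},\qquad c_\alpha\in\{0,1,\dots,2^{H\ell}-1\}.
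\]
They have size at most $CH\ell$, so they take at most $\exp(C(H\ell)^{\tau+1})$ values at $\theta$. There are $2^{H^{\tau+2}\ell}$ coefficient vectors. If $H=\lceil K\ell^\tau\rceil$ with $K$ a large constant, two of them give the same value. Subtracting, we find
\[
\sum_\alpha c_\alpha z^\alpha=0
\]
with integers $|c_\alpha|<2^{H\ell}$, not all zero. At least two terms are nonzero, and the two of largest modulus differ in modulus by a factor of at most $H^{\tau+1}$. Taking logarithms gives a nonzero vector $k\in\Z^{\tau+1}$ with
\begin{equation}\label{eq:relation}
\max_i|k_i|<H,\qquad\Big|\sum_{i=0}^\tau k_ix_i\Big|\le C_1H\ell.
\end{equation}

Choose the constant in $L$ so that $L\geq2\tau H$ and $L>2C_1H\ell$. Suppose that $x_0>L$ and $x_{i+1}>Lx_i$ for all $i<\tau$. If $i$ is the last index with $k_i\ne0$, then the sum in \eqref{eq:relation} has modulus at least $x_i(1-\tau H/L)>L/2$, a contradiction. Now define $T_{i+1}$ recursively as the least value of $X_0^{(\ell)}$ exceeding $LT_i$. We have shown that this procedure stops after at most $\tau$ steps.
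\end{proof}

\subsection{Nondegeneracy}

As \cite{MP} illustrates, the terms of an $m$-dependent sum may cancel. Rare large values of $X_j^{(\ell)}$ cannot do so, because they all have the same sign. Cancellation among the moderate values is excluded by nondegeneracy.

\begin{lem}\label{lem:variance}
Suppose the family is nondegenerate. There is $\ell_0$ such that for $\ell,M\geq\ell_0$ and $n\geq2\ell$, the variables $\xi_j=\min(X_j^{(\ell)},M)$ satisfy
\[
\Var\sum_{j=1}^n\xi_j\ge\frac{cn}{\ell}\big(1+\E[\xi_0^2]\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
Put $s^2=\E[\xi_0^2]$. We show that the variance is at least $ns^2/2$ when $s$ exceeds a constant, and that it is always at least $cn/\ell$. These two bounds imply the lemma.

\medskip\noindent\textbf{Step 1: large second moment}

Let $\mathcal F=\sigma(Y_i:i\le0)$ and $1\le k\le\ell$. Define $\tilde\xi_k$ like $\xi_k$, but with $(Y_i)_{i\le0}$ replaced by an independent copy. Then $\tilde\xi_k$ is independent of $\mathcal F$. Compare both variables with $\min(X_k^{(k-1)},M)$ using \eqref{eq:local}. Given $\mathcal F$, the event $\Omega=\{|\xi_k-\tilde\xi_k|>2\delta_{k-1}\}$ has probability at most $2\delta_{k-1}$. Since $\xi_k\geq0$, we have $\xi_k\ge\tilde\xi_k-\tilde\xi_k\mathbf 1_\Omega-2\delta_{k-1}$. The Cauchy--Schwarz inequality gives
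\[
\E[\xi_k\mid\mathcal F]\ge\E[\xi_0]-s\sqrt{2\delta_{k-1}}-2\delta_{k-1}.
\]
Multiply by $\xi_0\geq0$ and take expectations to bound $\Cov(\xi_0,\xi_k)$ from below. The covariances vanish for $k>\ell$, and $\E[\xi_0]\le s$. Hence
\[
\Var\sum_{j=1}^n\xi_j\geq n\big(s^2-C(1+s)\,\E[\xi_0]\big).
\]
By tightness and Cauchy--Schwarz, for each $\eta>0$ there is $K$, independent of $\ell$ and $M$, with $\E[\xi_0]\le K+\eta s$. Taking $\eta$ small proves the first bound.

\medskip\noindent\textbf{Step 2: changing one block}

By taking powers, we find minimal words $w,w'$ of equal length with $\varrho(A_w)>\varrho(A_{w'})$. Both radii are positive because $0\notin\Gamma$. Factor $A_w=U'V'$ through $\R^r$. For $g,h\in\Gamma$ we have $gA_w^th=(gU')(V'U')^{t-1}(V'h)$, with $gU'$ injective and $V'h$ surjective. Thus $f(gA_w^th)/t\to\log\varrho(A_w)$, and similarly for $w'$. Fix $k$ with $\sum_{i\ge k}\delta_i\le\frac1{100}$. Then fix $t$ such that
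\begin{equation}\label{eq:separate}
f(gA_w^th)-f(gA_{w'}^th)\geq2\quad\text{for all products $g,h$ of length $k$}.
\end{equation}

Let $m=t|w|$ and $\ell\geq m+k$. Let $\Sigma$ and $\Sigma'$ be the values of $\sum_{j=1}^{m+\ell}\xi_j$ when the letters $1,\dots,m$ are set to $w^t$ and to $(w')^t$, the other letters being common. We claim that for large $\ell$ and $M$,
\begin{equation}\label{eq:change}
\Pp(\Sigma'-\Sigma\geq1)\geq\tfrac12.
\end{equation}

For $j>m+k$, compare both versions of $X_j^{(\ell)}$ with $X_j^{(j-m-1)}$, which does not involve the changed letters. By \eqref{eq:local}, these indices contribute at most $\frac2{100}$ in modulus to $\Sigma'-\Sigma$, except with probability $\frac2{100}$.

For the remaining indices, tightness, \eqref{eq:local}, and \eqref{eq:telescope} show that $\sum_{j=1}^{m+k}\xi_j-\Lambda_{m+k}\to0$ in probability as $\ell,M\to\infty$. This remains true after we fix the letters $1,\dots,m$, since that is conditioning on an event of fixed positive probability. Put $h=Y_0\cdots Y_{1-k}$. By Lemma \ref{lem:memory}, in each version $\Lambda_{m+k}$ is within $\frac1{100}$ of $f(h)-f(S_{m+k}h)$, except with probability $\frac1{100}$. Now \eqref{eq:change} follows from \eqref{eq:separate}.

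Finally, cut $\{1,\dots,n\}$ into $\lfloor n/(m+\ell)\rfloor$ stretches of length $m+\ell$ and a remainder. Condition on all letters except the first $m$ of each stretch. The sums of $\xi_j$ over the stretches become independent, and the sum over the remainder becomes constant. By \eqref{eq:change}, each stretch has conditional variance at least $c$ with probability at least $\frac12$. So the total variance is at least $cn/\ell$.
\end{proof}

\begin{lem}\label{lem:degenerate}
If the family is degenerate, then $\lambda$ is finite and $\log\|S_n\|-n\lambda$ is tight.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:degenerate}]
For this proof, rescale the family so that $\varrho(A_w)=1$ for all minimal $w$. Then $\varrho(VgU)=\varrho(gUV)=1$ for all $g\in\Gamma$. By Lemma \ref{lem:core}, the span of $\G$ is an irreducible matrix algebra, so its trace form is nondegenerate. Since $|\tr(\gamma\gamma')|\le r$ for $\gamma,\gamma'\in\G$, the semigroup $\G$ is bounded. Thus $1\le\|\gamma\|\le C$ on $\G$.

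With probability tending to one as $k\to\infty$, uniformly in $n\geq2k$, the fixed minimal word occurs both among the first $k$ and among the last $k$ letters. Then $S_n=(gU)\gamma(Vh)$ with $\gamma\in\G$ and with $g,h$ of length at most $k$. So $|\log\|S_n\||$ is bounded in terms of $k$ alone. This proves tightness, and also $\lambda=0$ for the rescaled family.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The degenerate case is Lemma \ref{lem:degenerate}, so assume the family is nondegenerate. By increasing $C$ we may assume $x$ is large. Let $\ell=\lceil K\log x\rceil$, where the constant $K$ is chosen so that $\delta_\ell\le x^{-2}$. Take $L$ and $T_0,\dots,T_t$ from Lemma \ref{lem:gaps}, and define
\[
N_i=\frac{1}{\Pp\big(X_0^{(\ell)}\geq T_i\big)}\quad(1\le i\le t),\qquad N_i=\infty\quad(i>t).
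\]

Let $n\le x$ and $N_i\le n<N_{i+1}$. We may assume $n\geq2\ell$, since otherwise \eqref{eq:main} is trivial. Put
\[
M=LT_i,\qquad\xi_j=\min\big(X_j^{(\ell)},M\big),\qquad s^2=1+\E[\xi_0^2],\qquad b^2=\Var\sum_{j=1}^n\xi_j.
\]
We have $s^2\geq T_i^2/N_i$, also when $i=0$. Hence $M/s\le L\sqrt{N_i}$. Moreover, $\E|\xi_j-\E\xi_j|^3\le Ms^2$, and $b^2\geq cns^2/\ell$ by Lemma \ref{lem:variance}. By Proposition \ref{prop:CS}, the Kolmogorov distance between $\sum_j(\xi_j-\E\xi_j)/b$ and $N(0,1)$ is at most
\begin{equation}\label{eq:BE}
\frac{C\ell^2\,nMs^2}{b^3}\le\frac{C\ell^{7/2}M}{s\sqrt n}\le C\ell^{\tau+9/2}\sqrt{\frac{N_i}{n}}.
\end{equation}

By Lemma \ref{lem:gaps}, $\Pp(X_j^{(\ell)}\neq\xi_j)=1/N_{i+1}$. So Lemma \ref{lem:block} gives
\[
\Big|\log\|S_n\|+\sum_{j=1}^n\xi_j\Big|\le C\ell M
\]
outside an event of probability $n/N_{i+1}+2/x$. It follows that $\Delta_n$ is at most the right-hand side of \eqref{eq:BE} plus
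\[
\frac{C\ell M}{b}+\frac2x+\frac{n}{N_{i+1}}.
\]
The first two terms are bounded by a multiple of the right-hand side of \eqref{eq:BE}. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
Put $Q=C(\log x)^{\tau+5}$. By \eqref{eq:main}, the indices $N_i\le n<N_{i+1}$ contribute at most
\[
1+\sum_{n\geq N_i}\frac1n\min\Big(1,Q\sqrt{N_i/n}\Big)\le C+2\log Q
\]
to the sum in part i. There are $\tau+1$ such ranges, which proves part i. Let $\mathcal N$ be the set of $n\geq3$ with $\Delta_n\le(\log n)^{-1/2}$. Then
\[
\sum_{n\le x,\ n\notin\mathcal N}\frac1n=O\big(\sqrt{\log x}\,\log\log x\big)=o(\log x),
\]
which proves part ii. A set of positive upper logarithmic density meets $\mathcal N$ in an infinite set, so part iii follows from the convergence of types theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:classical}}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
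The Diophantine condition gives $0\le X_j^{(k)}\le C(k+1)^C$. Together with \eqref{eq:local}, this yields $\|X_j^{(k+1)}-X_j^{(k)}\|_{L^2}\le Ce^{-ck}$. So $X_j$ exists and
\[
\big\|X_j-X_j^{(k)}\big\|_{L^2}\le Ce^{-ck}.
\]
Since $f(S_n)=f(I)-\sum_{j=1}^nX_j^{(j-1)}$, we get $\lambda=-\E[X_0]$. Since $X_j^{(j-1)}$ is independent of $X_0$, we get $|\Cov(X_0,X_j)|\le Ce^{-cj}$.

Take $\ell=\lceil K\log n\rceil$ with $K$ large. Then $\sum_{j=1}^nX_j^{(\ell)}$ has mean $-n\lambda+O(1)$ and variance $n\sigma^2+O(1)$, and its terms are bounded by $M=C\ell^C$. If $\sigma^2>0$, Proposition \ref{prop:CS} and Lemma \ref{lem:block} give \eqref{eq:clt} with the stated rate. In that case the family is nondegenerate, by Lemma \ref{lem:degenerate}. Conversely, if the family is nondegenerate, Lemma \ref{lem:variance} gives $n\sigma^2+O(1)\geq cn/\ell$, so $\sigma^2>0$. In the degenerate case, \eqref{eq:clt} follows from Lemma \ref{lem:degenerate}.

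If the entries are algebraic, then $\tau=0$, and Lemma \ref{lem:gaps} gives $X_j^{(k)}\le C(k+1)$. Summing the increments gives $\log\|A_w\|\geq-C|w|^2$.

For the last assertion we use the Brudnyi--Ganzburg inequality \cite{BG}. If $P$ is a real polynomial on a convex body $\mathcal K\subset\R^m$ and $E\subset\mathcal K$ has positive measure, then
\[
\sup_{\mathcal K}|P|\le\big(4m|\mathcal K|/|E|\big)^{\deg P}\sup_E|P|.
\]
The function $\|A_w\|^2$ is a polynomial of degree $4|w|$ in the $m$ entries of the $U_a$ and $V_a$. It equals $1$ when each of these matrices has upper left entry $1$ and all other entries $0$. So in any cube $\mathcal K\supset[-1,1]^m$, the set where $\|A_w\|^2\le e^{-|w|^3}$ has measure at most $4m|\mathcal K|e^{-|w|^2/4}$. This is summable over all words, and almost everywhere no $A_w$ vanishes. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

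We construct increments which imitate a St.\ Petersburg distribution over a polylogarithmic range of scales.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Use the $D=\tau+4$ letters $\mathtt a_1,\dots,\mathtt a_\tau,\mathtt b,\mathtt c,\mathtt d,\#$, and let $\theta\in\R^\tau$. The \emph{special word of type} $(i,q,j)$ is
\[
(\mathtt a_i^q\,\mathtt b)^k\,\mathtt c^h\,\mathtt d^j,\qquad\text{where }k=D^{2j}\text{ and }h=q^2-k(q+1).
\]
Here $q\geq1$ and $j\geq0$. This word exists when $h\geq0$, and it has length $q^2+j$.

\medskip\noindent\textbf{Step 1: the matrices}

A function of the words without $\#$ is \emph{recognizable} if it has the form $v^TA_wu$ for some matrices and vectors; see \cite{BR}. Direct sums and tensor products show that sums and products of such functions are recognizable. The following are recognizable with integer matrices and vectors.
\begin{itemize}
\item Integer constants, the length $|w|$, the total number $\alpha$ of letters $\mathtt a_i$, the number $k$ of letters $\mathtt b$, the number $j$ of letters $\mathtt d$, and $D^{2j}$.
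\item The indicator $\iota$ of the complement of the regular language $\bigcup_i(\mathtt a_i^+\mathtt b)^+\mathtt c^*\mathtt d^*$. Here we use the transition matrices of a finite automaton.
\item The sum $\Sigma=\sum_{s=1}^km_s^2$, where $m_s$ counts the letters $\mathtt a_i$ before the $s$th $\mathtt b$ and after the previous $\mathtt b$, if any. Indeed, if $m$ is the current count, each letter acts linearly on $(1,m,m^2,\Sigma)$.
\end{itemize}
Let $G(w)$ be the upper left entry of the $2\times2$ product obtained from $\mathtt a_i\mapsto R_{\theta_i}$, $\mathtt b\mapsto\mathrm{diag}(1,0)$, and $\mathtt c,\mathtt d\mapsto I$. Put
\[
F=G^2+\iota+(k\Sigma-\alpha^2)^2+(k-D^{2j})^2+\big(k^2(|w|-j)-\alpha^2\big)^2.
\]
The last four terms are nonnegative integers. By the equality case of the Cauchy--Schwarz inequality, they vanish simultaneously exactly on the special words. Therefore
\[
F(w)=\cos(q\theta_i)^{2D^{2j}}\ \text{ if $w$ has type }(i,q,j),\qquad F(w)\geq1\ \text{ if $w$ is not special}.
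\]

This construction gives $F(w)=v^TA_wu$. The entries of the matrices are integer polynomials in $\cos\theta_i$ and $\sin\theta_i$, and they include $\cos^2\theta_i$. Define $A_\#=uv^T$. For words $w_0,\dots,w_s$ without $\#$ and $s\geq 1$,
\begin{equation}\label{eq:renewal}
A_{w_0\#w_1\#\cdots\#w_s}=F(w_1)\cdots F(w_{s-1})\,(A_{w_s}u)(v^TA_{w_0}).
\end{equation}
For every $\theta$ and every word $w$ without $\#$, both $A_wu$ and $v^TA_w$ are nonzero, because $F(w\mathtt{dc})\geq1$ and $F(\mathtt{dc}w)\geq1$.

For a residual set of $\theta$, the numbers $\cos\theta_i$ are algebraically independent. For such $\theta$ the transcendence degree is $\tau$, and $F>0$, so (H) holds. The family is nondegenerate, since $\varrho(A_\#)\geq1$ while $\varrho(A_{w\#})=F(w)<1$ for special $w$.

\medskip\noindent\textbf{Step 2: the resonances}

Let $\nu$ be large. Put $q_i=2^{\nu+i}$ and $x=D^{4q_\tau^2}$, so that $D^{q_i^2}=x^{4^{i-\tau-1}}$. Let $\theta_i^0$ be any odd multiple of $\pi/(2q_i)$, and put $\theta_i=\theta_i^0+\exp(-T^i)$. Let $T\to\infty$. If $w$ has type $(i,q,j)$ with $q$ an odd multiple of $q_i$, then $-\log F(w)\sim2D^{2j}T^i$. For every other word, $\log F(w)$ stays bounded.

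Fix $i$ and $n\in[D^{q_i^2},D^{q_i^2}(\log x)^{1/5}]$, and define $j\geq0$ by $D^{q_i^2+j}\le n<D^{q_i^2+j+1}$. By \eqref{eq:renewal}, for each outcome of the $n$ letters,
\[
W:=-\frac{\log\|S_n\|}{2D^{2j}T^i}\longrightarrow Z\in[0,\infty]\qquad\text{as }T\to\infty.
\]
Each occurrence of $\#w\#$ with $w$ of type $(i,q_i,j')$ contributes $D^{2(j'-j)}$ to $Z$. All other contributions come from special words with $q\geq2q_i$.

The expected number of occurrences of $\#w\#$ is at most $nD^{-|w|-2}$. So the words with $q\geq2q_i$ occur with total probability $o(1)$ as $\nu\to\infty$, uniformly in $n$ and $i$. For type $(i,q_i,j')$ the bound is $D^{j-j'-1}$. Hence the types with $j'>j$ occur with probability at most $\frac1{D(D-1)}\le\frac1{20}$, and the contribution of those with $j'\le j$ has mean at most $\frac1{D-1}\le\frac14$. Thus $\Pp(Z<1)>\frac12$.

Since $D^{2j}\le(\log x)^{2/5}=O(q_i^{4/5})$, the word $w$ of type $(i,q_i,j+1)$ exists. The number $N$ of occurrences of $\#w\#$ has mean $\mu\in[\frac12D^{-3},D^{-2}]$. Two occurrences share at most one letter, so $\E[N^2]\le\mu+D\mu^2\le2\mu$. Therefore
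\[
\Pp(Z\geq D^2)\geq\Pp(N\geq1)\geq\mu/2\geq\tfrac14D^{-3}.
\]

Only finitely many $n$ and outcomes are involved. So for large $T$, and for all the $n$ and $i$ above,
\begin{equation}\label{eq:three}
\Pp(W>-1)=1,\qquad\Pp(W<1)>\tfrac12,\qquad\Pp(W>D^2-1)\geq\tfrac14D^{-3}.
\end{equation}
With $T$ now fixed, \eqref{eq:three} persists in a neighborhood of $\theta$.

Put $c=\frac18D^{-3}\le10^{-3}$, and suppose $W$ is within Kolmogorov distance $c$ of $N(a,b^2)$. The first two relations in \eqref{eq:three} give $(-1-a)/b\le-3$ and $(1-a)/b\geq-1$. Hence $b\le1$ and $a\le2$. The Gaussian probability of $(D^2-1,\infty)$ is then at most $1-\Phi(D^2-3)<c$, which contradicts the third relation. So $\Delta_n\geq c$.

The points $\theta^0$ become dense as $\nu\to\infty$. Hence, for each $\nu_0$, the set of $\theta$ for which the conclusion holds with some $\nu\geq\nu_0$ contains a dense open set. By Baire's theorem, some $\theta$ belongs to all of these sets and to the residual set from Step 1.

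For the final assertion, note that by \eqref{eq:main} any $n\le x$ with $\Delta_n\geq c$ is within a factor $(\log x)^{O(1)}$ of some $N_i$. So each of our $\tau$ intervals needs its own resonant time. Each interval also contributes at least a constant multiple of $\log\log x$ to $\sum_{n\le x}\Delta_n/n$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:binary}
\emph{Two strongly forced cycles}\\
Take the matrices \eqref{eq:hill} with $z\in\{a,b\}$ and $a\neq\pm b$. Suppose a word of length $n$, read cyclically, changes letter $2s$ times. Its matrix has rank one, and
\[
\varrho(A_w)=|\tr A_w|=2^n\left(\frac{(a+b)^2}{4|ab|}\right)^{s}.
\]
So the family is degenerate exactly when $b=(-3\pm2\sqrt2)\,a$. This recovers the exceptional binary distributions found in \cite{MP}.
\end{example}

\begin{example}\label{ex:intermittent}
\emph{Intermittent forcing}\\
Take $Y$ and $R_\theta$ from \eqref{eq:cos} with equal probabilities, where $\theta/\pi$ is irrational. Mixtures of a rank one matrix and an elliptic matrix are a known source of irregular Lyapunov exponents; see \cite{DDGK1}. Here (H) holds and $\tau\le1$. The family is nondegenerate because $\varrho(Y)=2$ and $\varrho(YR_\theta)<4$. So for every such $\theta$, Theorem \ref{thm:main} applies with at most one resonant time for each $x$.

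If $\cos\theta$ is algebraic, for instance $\cos\theta=\frac35$, then Theorem \ref{thm:classical} applies. Decomposing the product at the occurrences of $Y$, the renewal reward formulas give
\[
\lambda=\sum_{k\geq0}\frac{\log|2\cos k\theta|}{2^{k+2}},\qquad
\sigma^2=\sum_{k\geq0}\frac{\big(\log|2\cos k\theta|-(k+1)\lambda\big)^2}{2^{k+2}}.
\]

For a residual set of $\theta$ the behavior is different. Let $q$ be a power of two, let $\theta^0$ be an odd multiple of $\pi/(2q)$, and put $n=2^{q+2}$ and $\theta=\theta^0+e^{-T}$. As $T\to\infty$, the variable $-\log\|S_n\|/T$ tends to the number of runs of $R_\theta$ between consecutive factors $Y$ whose length is an odd multiple of $q$. This number converges in law to a Poisson variable of mean one as $q\to\infty$.

The Baire argument from the proof of Theorem \ref{thm:sharp} now shows that, for residual $\theta$, a rescaling of $-\log\|S_n\|$ has a Poisson limit along a subsequence. Also $\lambda=-\infty$ for residual $\theta$, because $\lambda$ is upper semicontinuous and equals $-\infty$ at every $\theta^0$. For these angles no normalization gives a nonconstant limit along all $n$. Yet by Corollary \ref{cor:density}, a CLT holds along a set of logarithmic density one.
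\end{example}

\end{document}
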